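# Provably Separating Length from Quality in Offline and Online RLHF/DPO Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When annotators prefer the longer of two responses, either that response is better or the annotators are biased. Existing alignment guarantees do not separate these cases: they take the length penalty as an input, and their error does not vanish when a constant fraction of the labels is systematically wrong. We show that the true reward, including its real dependence on length, can be learned from the biased labels themselves. The noise may be unbounded and may depend adaptively on the prompt and on the lengths and order of the responses. We need only a known sampling distribution, a share of clean labels, and variation in quality among responses of equal length.

If the biased annotators ignore content, one standardized DPO-type loss tolerates any biased fraction below one and attains the minimax rate, of order $N^{-1/2}$. For arbitrary logit noise, the minimax rate is $1/\log N$ when most labels are clean, and $1/\log^2N$ when the noise only favors the longer response. Online, the minimax regret is of order $T^{2/3}$, because the learner must show responses that it knows to be bad. The upper bounds hold for general, nonconvex reward classes.

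## 1 Introduction

Reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO; Rafailov et al., 2023) train a language model from pairwise comparisons. Chen et al. (2025) identify three ways in which this training fails, and treat them together in their RLHF-COV and DPO-COV algorithms.

**Corruption.** Random label flips can be undone when their rate is known (Chowdhury et al., 2024). Guarantees for systematic errors have an error floor. Bukharin et al. (2024) and Chen et al. (2025) add a noise $\xi_i^*$ to the $i$-th logit, and the latter pay $\sqrt{\|\xi^*\|_1/N}$. Under Huber contamination, Weng et al. (2025) pay a term proportional to the corrupted fraction. Kallus (2025) learns the reward up to scale under an unknown link, provided that all comparisons share that link.

**Overoptimization.** A policy can exploit reward errors on responses that the data cover poorly. Pessimism prevents this offline (Zhan et al., 2024; Liu et al., 2024; Cen et al., 2024), and optimism collects the missing data online (Xie et al., 2024). Neither corrects a bias in the labels.

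**Verbosity.** Aligned models tend to become long-winded (Singhal et al., 2023). The usual remedy subtracts $\omega|a|$ from the reward of a response $a$ (Park et al., 2024). Chen et al. (2025) prove convergence to the optimum of this penalized objective, which leaves open what the correction should be.

**Our Motivation.** Verbosity bias is corruption that depends on length. It can affect a constant fraction of the labels and differ between prompts, while length often helps in fact. This leads to the following question.

> **Q:** *Can we learn how much length really helps, and thereby remove corruption and verbosity completely, without trusted labels or a tuned length penalty?*

### 1.1 Our Contributions

If all annotators add the same bonus for length, the bonus cannot be distinguished from reward. We therefore suppose that an unidentified share $\alpha$ of the labels is clean. The remaining labels carry logit noise that sees the prompt and the surface features of the two responses, but not their content. We answer Q positively in this model and determine the cost.

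| Noise on the biased labels | Clean share | Policy error | Theorems |
|---|---|---|---|
| Decides the label by itself | $\alpha>0$ | $\Theta(N^{-1/2})$ | 1, 2 |
| Any size, favors the longer response | $\alpha>0$ | $\Theta(1/\log^2N)$ | 3, 4 |
| Any size, either sign | $\alpha>1/2$ | $\Theta(1/\log N)$ | 3, 4 |
| One of the previous two, bounded away from zero | as above | $N^{-\Omega(1)}$ | 3 |
| Any size, either sign | $\alpha\le1/2$ | $\Theta(1)$ | 4 |

The offline upper bounds need coverage of the comparator policy only, so they also control overoptimization. They do not depend on the size of the noise or the number of possible lengths, although every sample may have its own noise law. In the first row, the learner need not even know which surface feature is exploited (Corollary 1). Theorem 5 gives the online regret for that row.

The reason for identifiability is easiest to see in the first row. Fix two lengths and plot the win rate against the quality gap. Annotators who ignore content can raise and flatten this curve. They cannot move its steepest point, which lies where the true qualities are equal.

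## 2 Preliminaries

**RLHF.** Prompts $x$ are drawn from $\rho$. For a reward $r$, write $\Delta_r=r(x,a)-r(x,b)$ and $f_r=\tanh(\Delta_r/2)$. We write $\Delta^*$ and $f^*$ for the true reward $r^*$. A label $y=1$ means that $a$ is preferred, and $y=-1$ that $b$ is. A clean label follows the Bradley–Terry model $\mathbb P(y=1)=\sigma(\Delta^*)$, where $\sigma$ is the sigmoid. Equivalently, $\mathbb Ey=f^*$.

Fix $\beta\ge0$, a reference policy $\pi_{\rm ref}$ of full support and a baseline policy $\pi_{\rm base}$. Define
$$V(\pi,r)=\mathbb E_{x\sim\rho,\,a\sim\pi,\,b\sim\pi_{\rm base}}[\Delta_r]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad J(\pi)=V(\pi,r^*),$$
where KL is averaged over $x$. Up to a constant, $J$ is the usual regularized true value. Let $\pi^*$ maximize it. We assume throughout that optimizers exist.

**DPO.** For $\beta>0$, the maximizer of $V(\cdot,r)$ is $\pi_r\propto\pi_{\rm ref}e^{r/\beta}$. With $r^\pi=\beta\log(\pi/\pi_{\rm ref})$, direct substitution gives
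$$\Delta_{r^{\pi_r}}=\Delta_r,\qquad V(\pi_r,r)=-\beta\,\mathbb E_{\pi_{\rm base}}\log\frac{\pi_r}{\pi_{\rm ref}},\qquad V(\pi_r,r)-V(\pi,r)=\beta\,\mathrm{KL}(\pi\|\pi_r).\tag{1}$$

## 3 Our Offline Algorithms

### 3.1 Our Offline RLHF-Z Objective

**Offline Data with Surface Noise.** Each comparison has a *context* $z$, which records what the noise may see. It determines the prompt $x$ and two response distributions $\mu_z,\nu_z$. Given $z$, the responses $a\sim\mu_z$ and $b\sim\nu_z$ are independent.

In the main example, $a$ and $b$ are drawn independently from a behavior policy $\pi_b(\cdot|x)$, and $z=(x,\phi(a),\phi(b))$. Here $\phi$ is length or any other surface feature, and $\mu_z,\nu_z$ are $\pi_b$ conditioned on the values of $\phi$. The context may instead contain two pools of unlabeled responses, each of a single length, with $\mu_z,\nu_z$ uniform on the pools.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm over $(z,a,b)$. A subscript $z$ denotes conditioning on $z$. For a law $M$ on $[-\infty,\infty]$, let
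$$F_M(t)=\int\tanh\frac{t+\xi}{2}\,M(d\xi).$$
Thus $F_M(\Delta^*)$ is the mean label when $\mathbb P(y=1\mid\xi)=\sigma(\Delta^*+\xi)$ and $\xi\sim M$.

**Assumption 1 (Surface Noise).** Each triple $(z_i,a_i,b_i)$, $i\le N$, is drawn independently of the past from one known law. Before it is drawn, an adversary who has seen the past chooses a law $M_{i,z}$ for every $z$ and a function $\zeta_i$. The conditional mean of $y_i$ is
$$Y_i(z,a,b)=F_{M_{i,z}}(\Delta^*)+\zeta_i(z,a,b).$$
Almost surely, the averages $M_z=\frac1N\sum_iM_{i,z}$ and $\zeta=\frac1N\sum_i\zeta_i$ satisfy $M_z(\{0\})\ge\alpha>0$ for all $z$, and $\|\zeta\|\le\varepsilon$.

The residual $\zeta$ allows additional corruption that does read the content. The main case is $\varepsilon=0$. We call the noise

- *lazy* if each $M_z$ is supported on $\{0,\pm\infty\}$;
- *minority* if $\alpha>1/2$;
- *one-sided* if each $M_z$ is supported on $[0,\infty]$ or on $[-\infty,0]$, the side being a known function of $z$.

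Minority or one-sided noise is *$\Gamma$-separated*, for $0<\Gamma\le1$, if each $M_z$ gives no mass to $0<|\xi|<\Gamma$.

Lazy noise includes annotators who pick the longer response, pick the first one, or guess. It also includes label flips at unknown, prompt-dependent rates of at most $(1-\alpha)/2$. The linear length bias $\xi_i=\omega_i(|a_i|-|b_i|)$ with $\omega_i\in\{0\}\cup[\Gamma,\infty)$ is one-sided and $\Gamma$-separated.

**Standardized Loss.** Under lazy noise,
$$F_{M_z}(\Delta^*)=\alpha_zf^*+\gamma_z,\qquad\alpha_z\in[\alpha,1].\tag{2}$$
We cannot estimate $\alpha_z$ and $\gamma_z$, since a context may never repeat. Instead we use a loss whose population minimizer does not depend on them. For a floor $\tau>0$, define the z-score and its loss
$$\bar f_r=\frac{f_r-\mathbb E_zf_r}{\max\{\mathrm{sd}_z(f_r),\tau\}},\qquad\mathcal L(r)=-\frac1N\sum_{i=1}^Ny_i\,\bar f_r(z_i,a_i,b_i).\tag{3}$$
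The mean and standard deviation involve unlabeled responses only. Adding the pessimistic term of Liu et al. (2024) gives
$$\textbf{(RLHF-Z):}\qquad\widehat\pi\in\arg\max_\pi\min_{r\in\mathcal R}\big[\mathcal L(r)+\eta V(\pi,r)\big].\tag{4}$$

### 3.2 Our Offline DPO-Z Algorithm

Exchanging the two optimizations in (4) and using (1) removes the reward model.

> **Algorithm 1 (Offline DPO-Z).**
> **Inputs:** the data, $\pi_{\rm ref}$, $\pi_{\rm base}$ and $\beta,\eta,\tau>0$.
> **Output:** a policy $\widetilde\pi\in\{\pi_r:r\in\mathcal R\}$ that minimizes $\mathcal L(r^\pi)-\eta\beta\,\mathbb E_{\pi_{\rm base}}\log\pi$.

By the first two identities in (1), $\widetilde\pi=\pi_{\widetilde r}$ for a minimizer $\widetilde r$ of $\mathcal L(r)+\eta\max_\pi V(\pi,r)$. The algorithm uses neither $\alpha$ nor a length penalty.

### 3.3 Generalization Analysis under Lazy Noise

**Assumption 2 (Realizable and Bounded Reward).** $r^*\in\mathcal R$, and every $r\in\mathcal R$ takes values in $[0,R]$.

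For i.i.d. copies $u_0,u_1,u_2$ of a random variable $u$, put
$$D_1(u)=\mathbb E(u_0-u_1)^2,\qquad D_2(u)=\mathbb E\big[(u_0-u_1)^2(u_1-u_2)^2(u_0-u_2)^2\big].$$
For $0<s\le1$, call $u$ *$s$-spread* if $D_1\ge s^2$ and $D_2\ge s^2D_1^2$. This holds for some $s$ exactly when $u$ takes at least three values. A uniform variable on an interval of length $\ell\le1$ is $\ell/\sqrt{10}$-spread.

**Assumption 3 (Quality Varies Within a Length).** Outside a set of contexts of probability at most $\varepsilon^2$, the true reward is $s$-spread under both $\mu_z$ and $\nu_z$.

We use the coverage coefficient of Chen et al. (2025). With $E_r=\|\Delta_r-\Delta^*\|$, let $G(\pi)$ be the least $G\ge0$ such that
$$V(\pi,r^*)-V(\pi,r)\le G\,E_r\quad\text{for all }r\in\mathcal R.$$
In the main example with $\pi_{\rm base}=\pi_b$, Cauchy–Schwarz gives $G(\pi)^2\le\mathbb E_\pi[\pi/\pi_b]$.

Set $\tau=se^{-R}/2$. Let $\mathcal N\subset\mathcal R$ be a finite sup-norm cover of radius at most $\tau^2/(4N)$, and for $\delta\in(0,1)$ put
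$$w=\frac{\log(2|\mathcal N|/\delta)}{N}+\varepsilon^2 .$$
We write $c,C$ for positive absolute constants and $K_R$ for constants of the form $Ce^{CR}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold with lazy noise. Choose any $G_0>0$ and set $\eta=s^2\sqrt w/G_0$. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\widehat\pi)\le K_R\Big(G_0+\frac{G(\pi)^2}{G_0}\Big)\frac{\sqrt w}{\alpha s^3}.\tag{5}$$
*If $\beta>0$, then on the same event $J(\pi^*)-J(\widetilde\pi)$ is at most $1+2R/\beta$ times the right side of (5) at $\pi=\pi^*$.*

With $G_0$ equal to a bound on $G(\pi^*)$, the rate (5) is optimal jointly in the sample size, coverage, class size, clean share and spread.

**Theorem 2.** *Let $\alpha\le1/2$, $s\le c$, $G\ge C$ and $d,N\ge1$. There is a family of instances of Theorem 1, with $\beta=\varepsilon=0$, $R=5$, $|\mathcal R|=2^d$ and $G(\pi^*)\le G$, on which every algorithm has worst-case expected error at least*
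$$c\min\Big\{1,\ \frac{G}{\alpha s^3}\sqrt{\frac dN}\Big\}.$$
*If each length has only two quality levels, a constant error can be unavoidable for all $N$.*

Correcting one surface feature can redirect optimization to another (Lamparth et al., 2026). The next result lets the feature be unknown at a logarithmic cost.

**Corollary 1.** *In the main example, let the noise depend on an unknown feature $\phi^*$ from a finite family $\Phi$. Suppose Assumption 3 holds for each joint feature $(\phi^*,\phi)$, $\phi\in\Phi$. Let $\mathcal L_{\phi,\phi'}$ be the loss (3) for the joint feature $(\phi,\phi')$. Then Theorem 1 holds with $w+N^{-1}\log|\Phi|$ in place of $w$, for the loss*
$$\mathcal L(r)=\min_{\phi\in\Phi}\ \max_{\phi'\in\Phi,\,r'\in\mathcal R}\big[\mathcal L_{\phi,\phi'}(r)-\mathcal L_{\phi,\phi'}(r')\big].$$

**Comparison with Existing Works.** One lazy label makes $\|\xi^*\|_1$ infinite, so the bound of Chen et al. (2025) becomes vacuous. Moreover, their theorems take the noise penalty $\lambda\ge\sigma(R)$, and in that range their closed-form noise estimate is identically zero. The bounds of Weng et al. (2025) allow noise that reads content, but retain an error of order $1-\alpha$. The bound (5) tends to zero even if length decides 99% of the labels.

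Identification of a misclassified binary response through the nonlinearity of its link goes back to Hausman et al. (1998). Lewbel (2000) allows covariate-dependent misclassification, using an observed regressor that does not affect the misclassification. Here content plays the role of that regressor, but it acts through an unknown function, and there may be one label per noise parameter. The loss (3) combines the centering of Robinson (1988) with the normalization of the spherical scoring rule.

**Technical Novelty.** The main step is Lemma 2. Bradley–Terry odds form a rank-one matrix. We factor exactly the $2\times2$ minors of the odds after an affine distortion of the probabilities. The factorization shows that a reward with nearly correct z-scores has nearly correct scale and nearly correct offsets between lengths.

### 3.4 Generalization Analysis under Noise of Arbitrary Size

We now allow annotators who trade quality against length at any rate. Call a $[0,R]$-valued variable *$s$-rich* if its law dominates $s$ times Lebesgue measure on some interval of length $s$.

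**Assumption 4 (Finely Graded Quality).** Outside a set of contexts of probability at most $\varepsilon^2$, the true reward under each of $\mu_z,\nu_z$ can be coupled to lie within $\varepsilon$ of an $s$-rich variable.

The coupling permits finite response sets. Our estimator uses tests between convex sets, in the manner of Le Cam (1973) and Birgé (1983).

Fix a noise type. Let $\mathcal C_r$ be the convex set of functions $F_{M_z}(\Delta_r)$, as $(M_z)$ ranges over noise laws of that type with clean share at least $\alpha$. Let $h_{r,r'}$ be the element of least norm in the closure of $\mathcal C_r-\mathcal C_{r'}$. For $r\in\mathcal N$, define
$$\mathcal T(r)=\max_{r'\in\mathcal N}\Big\{\inf_{k\in\mathcal C_r}\langle h_{r,r'},k\rangle-\frac1N\sum_iy_ih_{r,r'}(z_i,a_i,b_i)-\frac14\|h_{r,r'}\|^2\Big\}.$$
The output is
$$\widehat\pi\in\arg\max_\pi\ \min_{r\in\mathcal N:\ \mathcal T(r)\le17w}V(\pi,r).\tag{6}$$

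**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold and $w\le1/2$. With probability at least $1-\delta$, the policy (6) satisfies $J(\pi)-J(\widehat\pi)\le K(1+G(\pi))\,\Upsilon(w)$ for every $\pi$, where*
$$\Upsilon(w)=\begin{cases}1/\log(1/w)&\text{for minority noise},\\ 1/\log^2(1/w)&\text{for one-sided noise},\\ w^\theta&\text{for }\Gamma\text{-separated noise}.\end{cases}$$
*The constants $K,\theta>0$ depend only on $R,s,\alpha$ and, in the last case, $\Gamma$.*

**Theorem 4.** *Let $\alpha<1$ and $N\ge2$. There are two instances of Theorem 3, with $\beta=\varepsilon=0$, $R=3$, $s=1$, $|\mathcal R|=2$ and $G(\pi^*)\le1$, on which every algorithm has worst-case expected error at least*

- *$c(1-\alpha)/\log N$ for minority noise;*
- *$c(1-\alpha)/\log^2N$ for one-sided noise.*

*If $\alpha\le1/2$ and the sign of the noise is unrestricted, the lower bound is $c$. These bounds hold even if the algorithm chooses its $N$ pairs adaptively.*

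**Comparison with Existing Works.** The closest results estimate a Gaussian location under shifts of the mean. They also find logarithmic rates, both for one-sided shifts (Carpentier et al., 2021) and for a shifted minority (Kotekal and Gao, 2024). Theorem 4 follows the moment-matching approach of that literature. The upper bounds need a different argument, because we observe one bit per noise law and the argument of the link is an unknown function.

**Technical Novelty.** Additivity of reward differences first reduces the ambiguity to an affine map. This is a quantitative form of the functional-equation argument used by Kallus (2025). We then continue the link into the complex plane. Clean labels create a pole at $\mathrm i\pi$, and locating that pole fixes both the scale and the length offset.

## 4 Our Online Algorithm

In round $t$, the learner sees $x_t\sim\rho$, shows two responses and receives a label. The noise is lazy, depends on the past, the prompt and the two lengths, and has clean share at least $\alpha$ in every round. We take $\beta=\varepsilon=0$ and charge for both responses:
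$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\Big[\max_ar^*(x_t,a)-\tfrac12r^*(x_t,a_t)-\tfrac12r^*(x_t,b_t)\ \Big|\ \text{past}\Big].$$
Following the coverability condition of Xie et al. (2024), let $\nu$ be a policy with $\pi_r\le G_{\rm on}\nu$ for all $r\in\mathcal R$. Here $\pi_r$ is a greedy policy for $r$. Put $\Lambda=\log(2|\mathcal N|/\delta)$, using the cover for $N=T$, and
$$B_T=\Big(\frac{G_{\rm on}\Lambda T^2}{\alpha^2s^6}\Big)^{1/3}.$$

> **Algorithm 2 (Online RLHF-Z).** For $n=\min\{T,\lceil B_T\rceil\}$ rounds, draw both responses from $\nu$. Solve (4) with $\pi_{\rm base}=\nu$ and $G_0=\sqrt{G_{\rm on}}$. Draw both responses from $\widehat\pi$ afterwards.

**Theorem 5.**

*(a) If Assumptions 2 and 3 hold for $\pi_b=\nu$, then Algorithm 2 has $\mathrm{Reg}_T\le K_RB_T$ with probability at least $1-\delta$.*

*(b) Let $\alpha\le1/2$, $d\ge1$, $k\ge2$ and $T\ge dk/\alpha^2$. There is a family with $R=3$, $s=1/2$, $G_{\rm on}=3k$ and $|\mathcal R|=(k+1)^d$ on which every algorithm has worst-case expected regret at least $c(dkT^2/\alpha^2)^{1/3}$.*

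*(c) On a family with the same parameters, any algorithm that shows only responses optimal for some $r\in\mathcal R$ has worst-case expected regret at least $cT$.*

**Remark:** For fixed $s$ and $R$, parts (a) and (b) match up to logarithms. If only the final policy is scored, as in Chen et al. (2025), Theorem 1 with $\pi_b=\nu$ gives the rate $T^{-1/2}$. Cumulative regret is larger because the bias can make comparisons among good responses completely uninformative. Part (c) rules out optimistic methods that show only plausible winners. The same mechanism produces $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006).

## 5 Conclusion

Corruption and verbosity bias that do not read content can be removed using the biased labels alone. A standardized loss does so at the parametric rate when the biased annotators ignore quality. For biases of arbitrary size, removal remains possible with a clean majority or a known direction of bias, at the logarithmic rates determined above.

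**Limitations:** We assume Bradley–Terry clean labels, a realizable reward and a known distribution of unlabeled data. The guarantees concern global optimizers, and we do not claim that (6) is computationally efficient. The instance in Theorem 2 uses responses outside the support of the data. The coefficient $G$ allows this, but the best power of $s$ may be smaller under density-ratio coverage. We report no experiments.

## References

- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Bukharin, A., et al. (2024). Robust reinforcement learning from corrupted human feedback. *NeurIPS*.
- Carpentier, A., Delattre, S., Roquain, E., Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.*
- Cen, S., et al. (2024). Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv.
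- Cesa-Bianchi, N., Lugosi, G., Stoltz, G. (2006). Regret minimization under partial monitoring. *Math. Oper. Res.*
- Chen, Z., Li, J., Yu, P., Huang, H. (2025). Provably mitigating corruption, overoptimization, and verbosity simultaneously in offline and online RLHF/DPO alignment. arXiv.
- Chowdhury, S. R., Kini, A., Natarajan, N. (2024). Provably robust DPO: Aligning language models with noisy feedback. *ICML*.
- Hausman, J., Abrevaya, J., Scott-Morton, F. (1998). Misclassification of the dependent variable in a discrete-response setting. *J. Econometrics*.
- Kallus, N. (2025). Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917.
- Kotekal, S., Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Lamparth, M., et al. (2026). Reward bias substitution: Single-axis bias mitigations redirect optimization pressure. arXiv:2605.27996.
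- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Lewbel, A. (2000). Identification of the binary choice model with misclassification. *Econometric Theory*.
- Liu, Z., et al. (2024). Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS*.
- Park, R., et al. (2024). Disentangling length from quality in direct preference optimization. *Findings of ACL*.
- Rafailov, R., et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Robinson, P. (1988). Root-N-consistent semiparametric regression. *Econometrica*.
- Singhal, P., et al. (2023). A long way to go: Investigating length correlations in RLHF. arXiv.
- Weng, W., He, Y., Zhou, X. (2025). Improved bounds for private and robust alignment. arXiv:2512.23816.
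- Xie, T., et al. (2024). Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. arXiv.
- Zhan, W., et al. (2024). Provable offline preference-based reinforcement learning. *ICLR*.

# Appendix

## A Supporting Lemmas

Constants may change from line to line. Write $\bar Y=\frac1N\sum_iY_i=F_{M_z}(\Delta^*)+\zeta$ and $S(h)=\frac1N\sum_iy_ih(z_i,a_i,b_i)$.

**Lemma 1.** *Fix a function $h$ and $\lambda>0$ with $\lambda|h|\le1$. With probability at least $1-\delta$,*
$$S(h)\ge\langle h,\bar Y\rangle-\lambda\|h\|^2-\frac{\log(1/\delta)}{\lambda N}.$$

*Proof.* For $|t|\le1$ we have $e^{-t}\le1-t+t^2$. Hence the conditional mean of $e^{-\lambda y_ih(z_i,a_i,b_i)}$ given the past is at most $\exp(-\lambda\langle h,Y_i\rangle+\lambda^2\|h\|^2)$. It follows that $\exp\{N\lambda[\langle h,\bar Y\rangle-S(h)-\lambda\|h\|^2]\}$ has mean at most one. Apply Markov's inequality. ∎

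**Lemma 2.** *Suppose the true reward is $s$-spread under $\mu_z$ and $\nu_z$. Then $\mathrm{sd}_z(f^*)\ge\tau$, and every $r\in\mathcal R$ satisfies*
$$\|\Delta_r-\Delta^*\|_z\le K_R\,s^{-2}\,\|\bar f_r-\bar f_{r^*}\|_z.$$

*Proof.* All expectations are conditional on $z$. Put $u=r^*(x,a)$, $v=r^*(x,b)$, $\varsigma=\mathrm{sd}(f^*)$ and $\vartheta=\|\bar f_r-\bar f_{r^*}\|_z$. On $[-R,R]$, the slope of $\tanh(t/2)$ lies in $[e^{-R}/2,1/2]$. Since $\mathrm{Var}(u-v)=(D_1(u)+D_1(v))/2$, we get
$$\varsigma\ge\tau,\qquad D_1(u)D_1(v)\ge s^2\max\{D_1(u),D_1(v)\}\ge4s^2\varsigma^2.\tag{7}$$
Let $\lambda=\max\{\mathrm{sd}(f_r),\tau\}/\varsigma$, $g=\mathbb Ef_r-\lambda\mathbb Ef^*$ and $\tilde f=\lambda f^*+g$. Then
$$\|f_r-\tilde f\|_z=\lambda\varsigma\vartheta,\qquad|\tilde f|\le1+2\lambda.$$
We show that $(\lambda,g)$ is close to $(1,0)$.

*Step 1: a minor is small.* Draw $a_0,a_1\sim\mu_z$ and $b_0,b_1\sim\nu_z$ independently. For a function $f$, write $f_{jk}=f(a_j,b_k)$ and
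$$Q(f)=(1+f_{00})(1+f_{11})(1-f_{01})(1-f_{10})-(1-f_{00})(1-f_{11})(1+f_{01})(1+f_{10}).$$
Since $(1+f_r)/(1-f_r)=e^{r(x,a)}e^{-r(x,b)}$, we have $Q(f_r)=0$. The polynomial $Q$ is odd, so its degree is at most three. The mean value theorem gives
$$\|Q(\tilde f)\|_2\le C(1+\lambda)^2\lambda\varsigma\vartheta.\tag{8}$$

*Step 2: the minor factors.* Put $U=e^u$, $W=e^v$, $A_\pm=1\pm(g+\lambda)$ and $B_\pm=1\pm(g-\lambda)$. Then $1\pm\tilde f=(A_\pm U+B_\pm W)/(U+W)$. Let
$$X_\pm=A_\pm^2U_0U_1+B_\pm^2W_0W_1,\qquad P=U_0W_1+U_1W_0,\qquad P'=U_0W_0+U_1W_1.$$
Over the denominator $\prod_{j,k}(U_j+W_k)$, the numerator of $Q(\tilde f)$ is
$$\begin{aligned}&(X_++A_+B_+P)(X_-+A_-B_-P')-(X_-+A_-B_-P)(X_++A_+B_+P')\\&\qquad=(P'-P)(X_+A_-B_--X_-A_+B_+).\end{aligned}$$
Set $p=A_+A_-$ and $q=B_+B_-$. Using $A_+B_--A_-B_+=4\lambda$, we obtain
$$Q(\tilde f)=\frac{4\lambda\,(U_0-U_1)(W_0-W_1)(pU_0U_1-qW_0W_1)}{\prod_{j,k}(U_j+W_k)}.\tag{9}$$

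*Step 3: $p$ and $q$ are small.* Condition on $W_0,W_1$ and let $\psi(U)=pU+qW_0W_1/U$. Then
$$(U_0-U_1)(pU_0U_1-qW_0W_1)=U_0U_1[\psi(U_0)-\psi(U_1)].$$
Since $1\le U\le e^R$, the second moment of this expression is at least
$$2\,\mathrm{Var}\,\psi(U)\ge2e^{-2R}p^2\min_{c_0,c_1}\mathbb E(U^2+c_1U+c_0)^2 .$$
The minimum is the ratio of the Gram determinants of $(1,U,U^2)$ and $(1,U)$. Expanding the squared Vandermonde determinants shows that these equal $D_2(U)/6$ and $D_1(U)/2$. Also $D_2(U)\ge D_2(u)$ and $D_1(U)\le e^{2R}D_1(u)$. So the minimum is at least $e^{-2R}s^2D_1(u)/3$.

Together with (9), (7) and $D_1(W)\ge D_1(v)$, this gives $\|Q(\tilde f)\|_2\ge\lambda|p|s^2\varsigma/K_R$. The same argument applies to $q$. By (8),
$$\max\{|p|,|q|\}\le K_R(1+\lambda)^2\vartheta/s^2.$$

*Step 4: conclusion.* Both $|f_r|$ and $|f^*|$ are at most $1-e^{-R}$. Thus
$$A_+=(1+\mathbb Ef_r)+\lambda(1-\mathbb Ef^*)\ge e^{-R}(1+\lambda),$$
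and the same bound holds for $B_-$. Dividing $p$ by $A_+$ and $q$ by $B_-$ gives
$$|1-\lambda|+|g|=\max\{|A_-|,|B_+|\}\le K_R(1+\lambda)\vartheta/s^2.$$
If $K_R\vartheta/s^2\le1/3$, then $\lambda\le2$, and so
$$\|f_r-f^*\|_z\le|1-\lambda|+|g|+\lambda\varsigma\vartheta\le K_R\vartheta/s^2.$$
Otherwise this bound follows from $\|f_r-f^*\|_z\le2$. Finally, $|\Delta_r-\Delta^*|\le2e^R|f_r-f^*|$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, all $r\in\mathcal R$ satisfy*
$$\mathcal L(r)-\mathcal L(r^*)\ge\frac{\alpha s^5}{K_R}E_r^2-\frac{K_Rw}{\alpha s}.\tag{10}$$

*Proof.* Let $r\in\mathcal N$ and $h=\bar f_{r^*}-\bar f_r$, so that the left side of (10) is $S(h)$. Note that $\mathbb E_zh=0$, $\|\bar f_r\|_z\le1$ and $|h|\le4/\tau$. If $\mathrm{sd}_z(f^*)\ge\tau$, then
$$\langle h,f^*\rangle_z=\mathrm{sd}_z(f^*)\big(1-\langle\bar f_r,\bar f_{r^*}\rangle_z\big)\ge\tfrac\tau2\|h\|_z^2.$$
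The remaining contexts have probability at most $\varepsilon^2$ by Lemma 2. On them, $\langle h,f^*\rangle_z\ge-\tau$ and $\|h\|_z\le2$. By (2),
$$\langle h,\bar Y\rangle\ge\tfrac{\alpha\tau}2\|h\|^2-3\varepsilon^2-\varepsilon\|h\|.$$
Apply Lemma 1 with $\lambda=\alpha\tau/8$ and take a union bound over $\mathcal N$. Since $\varepsilon\|h\|\le\alpha\tau\|h\|^2/8+2\varepsilon^2/(\alpha\tau)$, we get
$$S(h)\ge\frac{\alpha\tau}{4}\|h\|^2-\frac{Cw}{\alpha\tau}.$$
Lemma 2 gives $E_r^2\le K_Rs^{-4}\|h\|^2+4R^2\varepsilon^2$, which proves (10) on $\mathcal N$.

Changing $r$ by $\iota\le\tau^2/(4N)$ in sup norm changes $f_r$ and $\mathrm{sd}_z(f_r)$ by at most $\iota$. It therefore changes $\mathcal L(r)$ by at most $4\iota/\tau^2\le1/N$, and $E_r^2$ by at most $8R\iota$. The last term of (10) absorbs both changes. ∎

The next lemma uses two classical facts about an analytic function $\Psi$ (see Ransford, 1995).

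- **Two-constants theorem.** Suppose $|\Psi|\le B$ on a connected open set, and $|\Psi|\le\kappa B$ on a segment in it, with $\kappa\le1$. Then $|\Psi|\le\kappa^\theta B$ on any compact subset, where $\theta>0$ depends only on the three sets.
- **Three-circles theorem.** On a disc of analyticity centered at $t_0$, the function $\log\max_{|t-t_0|=\varrho}|\Psi(t)|$ is convex in $\log\varrho$.

In Lemmas 4 and 5, the laws $M,M'$ have mass at least $\alpha$ at zero and are of one common type from Theorem 3. If they are one-sided, they lie on the same side. The exponent $\theta$ may decrease from line to line.

**Lemma 4.** *Let $L\ge1$, $\lambda\in[1/L,L]$, $|m|\le L$ and $\Psi(t)=F_M(t)-F_{M'}(\lambda t+m)$. Suppose $|\Psi|\le\kappa\le1/2$ on a subinterval of $[-L,L]$ of length $1/L$. Then*
$$\sup_{[-L,L]}|\Psi|\le K\kappa^\theta,\qquad|\lambda-1|+|m|\le K\Upsilon(\kappa),$$
*where $K,\theta$ depend only on $L$, $\alpha$ and, in the separated case, $\Gamma$.*

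*Proof.* We may assume that $\kappa$ is smaller than any fixed constant. The given interval contains one of finitely many fixed intervals, so the constants below do not depend on its position.

The function $\tanh(t/2)$ has poles of residue 2 at the odd multiples of $\mathrm i\pi$. Hence $\Psi$ is analytic outside the set $\Sigma$ of points
$$(2j+1)\mathrm i\pi-\xi\quad(\xi\in\operatorname{supp}M),\qquad\frac{(2j+1)\mathrm i\pi-m-\xi}{\lambda}\quad(\xi\in\operatorname{supp}M'),$$
where $j\in\mathbb Z$ and $\xi$ is finite. It satisfies
$$|\Psi(t)|\le K\big(1+1/\operatorname{dist}(t,\Sigma)\big).\tag{11}$$
The two-constants theorem on the strip $|\operatorname{Im}t|<2/L$ gives the first claim.

For the second claim, assume $\lambda\le1$. Otherwise exchange $M$ and $M'$, invert the affine map and enlarge $L$. In the one-sided case, reflect so that $\xi\ge0$. Put
$$p_1=\mathrm i\pi,\qquad p_2=(\mathrm i\pi-m)/\lambda,\qquad d=|p_1-p_2|.$$
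The distance $d$ is comparable to $|\lambda-1|+|m|$, and we may assume $d>0$.

*Step 1: approaching the poles.* Let $x$ be real with $|x|\le L^2$, and let $0<y\le1$. The two-constants theorem on $|\operatorname{Im}t|<2$ gives $|\Psi|\le K\kappa^\theta$ for $|t-x|\le1$. By (11), $|\Psi|\le K/y$ for $|t-x|\le\pi-y/2$. The three-circles theorem yields
$$|\Psi(x+\mathrm i(\pi-y))|\le(K/y)\,\kappa^{\theta y}.$$
For $0<y<\pi$ we have
$$\operatorname{Im}\tanh\frac{x+\mathrm i(\pi-y)}2=\cot(y/2)\,P_y(x),\qquad P_y(x)=\frac{1-\cos y}{\cosh x-\cos y}.$$
Here $P_y(0)=1$ and $0\le P_y(x)\le\min\{1,y^2/x^2\}$.

Let $\gamma=(2\alpha-1)/4$ for minority noise and $\gamma=\alpha/4$ for one-sided noise. Put $y'=y+(1-\lambda)(\pi-y)$ and $\varrho_y=\cot(y'/2)/\cot(y/2)\le1$. Take $y_0=K/\log(1/\kappa)$ with $K$ large. Taking imaginary parts gives, for all $y\in[y_0,1]$,
$$\Big|\int P_y(x+\xi)\,M(d\xi)-\varrho_y\int P_{y'}(\lambda x+m+\xi)\,M'(d\xi)\Big|\le\gamma.\tag{12}$$

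*Step 2: the logarithmic bound.* At $x=0$ and $y=y_0$, (12) gives $\varrho_y\ge\alpha-\gamma\ge\alpha/2$. Hence $y'\le Ky_0$ and $1-\lambda\le Ky_0$.

Now let $y$ be a sufficiently large constant multiple of $y_0$, so that $\varrho_y\ge1-\gamma$. At $x=-m/\lambda$, (12) gives
$$\int P_y(x+\xi)\,M(d\xi)\ge\alpha-2\gamma.$$
There are three cases.

- For minority noise, the right side is $1/2$ and the left side is at most $1-\alpha+y^2/x^2$.
- For one-sided noise with $m<0$, the right side is $\alpha/2$ and the left side is at most $y^2/x^2$.
- For one-sided noise with $m>0$, use (12) at $x=0$ instead, which gives $\alpha-\gamma\le y'^2/m^2$.

In every case $|m|\le Ky_0$, so $d\le K/\log(1/\kappa)$. This settles minority noise. In the remaining cases it lets us assume that $d$ is small.

*Step 3: one-sided noise.* Let $p$ be whichever of $p_1,p_2$ has the larger real part. Near $p$, the set $\Sigma$ lies in the two half-lines $p_j-[0,\infty)$. Both are within distance $d$ of $p-[0,\infty)$.

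Consider $g(\upsilon)=\Psi(p+\upsilon^2)$. The function $\Psi$ is bounded on the connected set $\{|\operatorname{Im}t|<2\}\cup\{\operatorname{Re}t>1/20\}$. The two-constants theorem therefore gives $|g|\le K\kappa^\theta$ for $|\upsilon-1/2|\le1/20$.

For real $t$ we have $|\upsilon^2+t^2|\ge(\operatorname{Re}\upsilon)^2$. So (11) gives $|g|\le K/d$ for $|\upsilon-1/2|\le1/2-\sqrt{2d}$. By the three-circles theorem,
$$d\,|\Psi(p+dt)|\le K\kappa^{\theta\sqrt d}\qquad\text{for }t\in[4,9].\tag{13}$$

Now evaluate $\Psi$ at $p+dt_0$, where $0<t_0<1$. We use $\tanh((\mathrm i\pi+t)/2)=\coth(t/2)$. The term of $\Psi$ belonging to $p$ is an integral of positive numbers, and its atom at zero contributes at least $2\alpha/(dt_0)$. The other half-line is at distance at least $d$ from $p+dt_0$. Hence the other term is at most $K/d$, with $K$ independent of $t_0$. Fix $t_0$ so small that $d|\Psi(p+dt_0)|\ge1$.

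By (11), the function $t\mapsto d\,\Psi(p+dt)$ is bounded by a constant on $\operatorname{Re}t>t_0/2$. The two-constants theorem and (13) now give $1\le K\kappa^{\theta\sqrt d}$. Thus $d\le K/\log^2(1/\kappa)$.

*Step 4: separated noise.* We may assume $d\le\Gamma/8$. Then $\Psi$ is analytic and bounded on the connected set
$$\{|\operatorname{Im}t|<\pi-\Gamma/4\}\cup\{\Gamma/4<|t-p_1|<3\Gamma/4\}.$$
Hence $|\Psi|\le K\kappa^\theta$ on the circle $|t-p_1|=\Gamma/2$. The only singularities inside this circle are the simple poles $p_1$ and $p_2$. Therefore
$$\frac{2M'(\{0\})}{\lambda}\,d=\Big|\frac1{2\pi\mathrm i}\oint(t-p_1)\Psi(t)\,dt\Big|\le K\kappa^\theta.\qquad∎$$

**Lemma 5.** *Let $(u,u^*)$ and $(v,v^*)$ be independent pairs of $[0,R]$-valued variables, with $u^*$ and $v^*$ both $s$-rich. If*
$$\|F_M(u^*-v^*)-F_{M'}(u-v)\|_2\le\kappa\le1/2,$$
*then $\|(u-v)-(u^*-v^*)\|_2\le K\Upsilon(\kappa)$, with constants as in Theorem 3.*

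*Proof.* We may assume that $\kappa$ is small. Both links have uniformly bounded derivatives of orders one to three. Because of the atoms at zero, their slopes are at least $1/K$ on any fixed bounded interval. Let $I$ and $I'$ be the intervals in the definition of richness.

We first claim that $F_M(I-I')\subset F_{M'}([-R-1,R+1])$. Otherwise $F_M(t)$ is a constant distance from $F_{M'}([-R,R])$ for some $t\in I-I'$. The same is then true in a neighborhood of $t$ of constant size. The variable $u^*-v^*$ falls there with probability at least $1/K$, which is impossible for small $\kappa$.

Thus $\varphi=F_{M'}^{-1}\circ F_M$ is defined on $I-I'$, with $1/K\le\varphi'\le K$ and $|\varphi|,|\varphi'''|\le K$. On the event $\{u^*\in I,\,v^*\in I'\}$, the variable $\varphi(u^*-v^*)-u+v$ has $L^2$ norm at most $K\kappa$.

Put $g_1(t)=\mathbb E[u\mid u^*=t]$ and $g_2(t')=\mathbb E[v\mid v^*=t']$. Independence, Jensen's inequality and richness give
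$$\iint_{I\times I'}\big[\varphi(t-t')-g_1(t)+g_2(t')\big]^2\,dt\,dt'\le K\kappa^2.$$

Let $\psi_h$ be a fixed smooth probability density rescaled to have support in $[-h,h]$. Let $t_0,t_0'$ lie in the middle halves of $I,I'$. Integrate the bracket against $\psi_h'(t-t_0)\psi_h'(t'-t_0')$, whose $L^2$ norm is at most $Ch^{-3}$. The terms $g_1$ and $g_2$ vanish. Integration by parts then gives
$$|\varphi''(t_0-t_0')|\le K(h+\kappa h^{-3}).$$

Take $h=\kappa^{1/4}$. On an interval of length $s$, the function $\varphi$ is within $K\kappa^{1/4}$ of one of its tangent lines $\lambda t+m$. On that interval, $|F_M(t)-F_{M'}(\lambda t+m)|\le K\kappa^{1/4}$.

Lemma 4, applied with $L\ge R$, gives $|\lambda-1|+|m|\le K\Upsilon(\kappa)$. Its first claim and our hypothesis also give
$$\|F_{M'}(u-v)-F_{M'}(\lambda(u^*-v^*)+m)\|_2\le K\kappa^\theta.$$
The lower bound on the slope of $F_{M'}$ completes the proof. ∎

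## B Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 3. For any $\pi$ and $r\in\mathcal R$,
$$\begin{aligned}V(\pi,r^*)-V(\pi,r)-\frac{\mathcal L(r)-\mathcal L(r^*)}\eta&\le G(\pi)E_r-\frac{\alpha s^5E_r^2}{K_R\eta}+\frac{K_Rw}{\eta\alpha s}\\&\le K_R\Big(\frac{\eta G(\pi)^2}{\alpha s^5}+\frac w{\eta\alpha s}\Big).\end{aligned}\tag{14}$$
For the chosen $\eta$, the last expression is the right side of (5). By (4),
$$\mathcal L(r^*)+\eta J(\widehat\pi)\ge\min_r[\mathcal L(r)+\eta V(\widehat\pi,r)]\ge\min_r[\mathcal L(r)+\eta V(\pi,r)].$$
Combining this with (14) proves (5).

For Algorithm 1, identity (1) and the optimality of $\widetilde r$ give
$$\beta\,\mathrm{KL}(\pi^*\|\widetilde\pi)=V(\widetilde\pi,\widetilde r)-V(\pi^*,\widetilde r)\le V(\pi^*,r^*)-V(\pi^*,\widetilde r)-\frac{\mathcal L(\widetilde r)-\mathcal L(r^*)}\eta.$$
The right side is bounded by (14).

It remains to reverse the divergence, since $J(\pi^*)-J(\widetilde\pi)=\beta\,\mathrm{KL}(\widetilde\pi\|\pi^*)$. Put $t=\log(\widetilde\pi/\pi^*)\le2R/\beta$. Then
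$$\mathrm{KL}(\widetilde\pi\|\pi^*)=\mathbb E_{\pi^*}[te^t-e^t+1],\qquad\mathrm{KL}(\pi^*\|\widetilde\pi)=\mathbb E_{\pi^*}[e^t-1-t].$$
Both integrands and their first derivatives vanish at $t=0$. Their second derivatives are $(1+t)e^t$ and $e^t$. So the first divergence is at most $1+2R/\beta$ times the second.

For Corollary 1, the noise is lazy for each joint feature $(\phi^*,\phi)$, and $E_r$ does not depend on the feature. Apply Lemma 3 to each $\mathcal L_{\phi^*,\phi}$ with failure probability $\delta/|\Phi|$. Choosing $\phi=\phi^*$ in the minimum gives $\mathcal L(r^*)\le K_Rw/(\alpha s)$. Choosing $(\phi',r')=(\phi^*,r^*)$ in the maximum shows that $\mathcal L(r)$ is at least the right side of (10). Hence the new loss satisfies (10) with a larger constant, and the proof above applies. ∎

## C Proof of Theorem 2

**Rewards.** There are $d$ equally likely prompts. Each has a parameter $\lambda\in\{1,1+\iota\}$, where $\iota\le c$ is chosen below. It has short and long responses at levels $j=0,1,2$, with rewards
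$$r(\text{short},j)=2\operatorname{artanh}\frac{\lambda j}8,\qquad r(\text{long},j)=r(\text{short},j)+2\operatorname{artanh}\frac1{2\lambda}.$$
These lie in $[0,2]$.

The policy $\pi_b=\pi_{\rm base}$ chooses the length uniformly and the level with probabilities $(1-q-q^2,q,q^2)$. Then $D_1\asymp q$ and $D_2\asymp q^3$, so Assumption 3 holds with $q=Cs^2$.

Two further responses are never drawn by $\pi_b$. Their rewards are $4\pm G'\iota$, in an order determined by $\lambda$. Here $G'=G/C\ge1$, and we will have $G'\iota\le1$.

Suppose $r$ differs from $r^*$ on a fraction $p$ of the prompts. Pairs of level-0 responses of different lengths give $E_r\ge c\iota\sqrt p$. Also $V(\pi^*,r^*)-V(\pi^*,r)\le(2G'+C)\iota p$. Thus $G(\pi^*)\le G$, provided the constant in $G'$ is large enough.

**Noise.** Consider a pair at levels $j,k$ with $\{j,k\}\ne\{1,2\}$, and put $H=(j-k)/8$. Let $f_\lambda$ be its clean mean label. For equal lengths, $f_\lambda=\lambda H$. For long against short, the addition formula for $\tanh$ gives
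$$f_\lambda=\frac1{2\lambda}+\Big(\lambda-\frac1{4\lambda}\Big)\frac H{1+H/2}.$$
The opposite order is symmetric. Hence, in every context, $f_{1+\iota}=c_zf_1+g_z$ on all these pairs, where $1\le c_z\le1+C\iota$ and $|g_z|\le C\iota$.

Let the mean label be $\alpha f_{1+\iota}$ when $\lambda=1+\iota$, and $\alpha c_zf_1+\alpha g_z$ when $\lambda=1$. Both arise from lazy noise with clean share at least $\alpha$, because $\alpha(c_z+|g_z|)\le1$.

**Testing.** The two means lie in $[-3/4,3/4]$. They differ only when the levels are $\{1,2\}$, which has probability $2q^3$, and there they differ by at most $C\alpha\iota$. Changing $\lambda$ at one prompt therefore changes the law of the data by at most $CNq^3\alpha^2\iota^2/d$ in KL divergence. Take
$$\iota=c\min\Big\{\frac1{G'},\ \frac1{\alpha s^3}\sqrt{\frac dN}\Big\}.$$
By Pinsker's inequality, the total variation distance is then at most $1/2$. Under the uniform prior, any algorithm misses the best response at each prompt with probability at least $1/4$. Each miss costs at least $2G'\iota$, which gives the bound.

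If level 2 is deleted, the laws of the data coincide for every $N$ with $\iota=c/G'$. This proves the last claim. ∎

## D Proof of Theorem 3

We may take $|h_{r,r'}|\le2$. The projection property gives
$$\langle h_{r,r'},k-k'\rangle\ge\|h_{r,r'}\|^2\qquad\text{for all }k\in\mathcal C_r,\ k'\in\mathcal C_{r'}.\tag{15}$$
Let $r^\dagger\in\mathcal N$ be nearest to $r^*$, and put $k^\dagger=F_{M_z}(\Delta_{r^\dagger})\in\mathcal C_{r^\dagger}$. Then $\|\bar Y-k^\dagger\|\le\varepsilon+1/(16N)$.

Apply Lemma 1 with $\lambda=1/8$ to all the functions $\pm h_{r,r'}$. Use also $|\langle h,\bar Y-k^\dagger\rangle|\le\|h\|^2/8+2\|\bar Y-k^\dagger\|^2$. With probability at least $1-\delta$, all these functions satisfy
$$|S(h)-\langle h,k^\dagger\rangle|\le\tfrac14\|h\|^2+17w.$$
In particular $\mathcal T(r^\dagger)\le17w$, so $r^\dagger$ is retained in (6).

For any $r\in\mathcal N$, taking $r'=r^\dagger$ and using (15) gives $\mathcal T(r)\ge\frac12\|h_{r,r^\dagger}\|^2-17w$. Every retained $r$ thus has $\operatorname{dist}(\mathcal C_r,\mathcal C_{r^\dagger})\le\sqrt{68w}$. Consequently there are $k\in\mathcal C_r$ and $k^*\in\mathcal C_{r^*}$ with $\|k-k^*\|\le10\sqrt w$.

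We may assume that $w$ is small, since $E_r\le2R$. By Markov's inequality, outside a set of contexts of probability $100\sqrt w+\varepsilon^2$, we have both $\|k-k^*\|_z\le w^{1/4}$ and the couplings of Assumption 4. On these contexts, apply Lemma 5 to the coupled variables with $\kappa=w^{1/4}+\varepsilon\le2w^{1/4}$. It gives
$$\|\Delta_r-\Delta^*\|_z\le K\Upsilon(w)+2\varepsilon.$$
On the other contexts this norm is at most $2R$. Hence $E_r\le K\Upsilon(w)$ for every retained $r$.

Finally, with minima taken over retained rewards,
$$J(\widehat\pi)+\frac1N\ge V(\widehat\pi,r^\dagger)\ge\min_rV(\widehat\pi,r)\ge\min_rV(\pi,r)\ge J(\pi)-KG(\pi)\Upsilon(w).$$
Since $1/N\le2w\le K\Upsilon(w)$, the theorem follows. ∎

## E Proof of Theorem 4

**Two noise laws.** Let $n=\lceil\log N\rceil$. Consider the functional $p\mapsto p(-m)-p(0)$ on polynomials of degree at most $n$, with the sup norm on an interval $I$.

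- For minority noise, take $I=[-1/4,1/4]$ and $m=(1-\alpha)/(8n)$. Bernstein's inequality gives $|p'(t)|\le n\|p\|/\sqrt{1/16-t^2}\le5n\|p\|$ for $|t|\le1/8$.
- For one-sided noise, take $I=[0,1/4]$ and $m=(1-\alpha)/(16n^2)$. Markov's polynomial inequality gives $\|p'\|\le8n^2\|p\|$. Taylor expansion then gives $|p(-m)-p(0)|\le(e^{8n^2m}-1)\|p\|$.

In both cases the functional has norm at most $1-\alpha$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\chi=\chi^+-\chi^-$ on $I$. This measure has total variation at most $1-\alpha$ and total mass zero. Define the probability laws
$$P_0=\alpha(\delta_0+\chi^+)+\varrho\,\delta_{+\infty},\qquad P_1=\alpha(\delta_{-m}+\chi^-)+\varrho\,\delta_{+\infty},$$
where $\varrho\ge0$ is the remaining mass. Their finite parts have equal moments up to degree $n$.

For real $t$, the function $\xi\mapsto\tanh((t+\xi)/2)$ is analytic and bounded by one on $|\xi|\le\pi/2$. By Cauchy's estimates, its degree-$n$ Taylor remainder on $|\xi|\le1/4$ is at most $\sum_{j>n}(2\pi)^{-j}$. Hence $\sup_t|F_{P_0}(t)-F_{P_1}(t)|\le6^{-n}$.

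**Two rewards.** There is one prompt. A response consists of a length, short or long, and a number $u\in[0,1]$. Both are uniform under $\pi_b=\pi_{\rm base}$. Short responses have reward $1+u$. Long responses have reward $1+u+m/2$ under $r_0$ and $1+u-m/2$ under $r_1$. In either instance $G(\pi^*)=(m/2)/(m/\sqrt2)\le1$.

Pairs of equal length have no noise. For long against short, the noise has law $P_0$ under $r_0$, and law $P_1$ shifted by $+m$ under $r_1$. Its sign is reversed for the opposite order. Both instances have the required noise type.

The mean labels of the two instances differ by at most $6^{-n}$ on every pair. The total variation distance after $N$ adaptively chosen comparisons is therefore at most $N6^{-n}/2\le1/2$. The errors of any policy under $r_0$ and $r_1$ sum to at least $m/2$. So one of the two expected errors is at least $m/8$.

If $\alpha\le1/2$, take $m=1/8$ and $P_0=P_1=(\delta_0+\delta_{-m})/2$. The two instances then have identical data laws, and the error is constant. ∎

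## F Proof of Theorem 5

**(a)** If $n=T$, the regret is at most $RT\le K_RB_T$. Otherwise, apply Theorem 1 to the first $n$ rounds. Since $G(\pi^*)^2\le G_{\rm on}$, it gives
$$\mathrm{Reg}_T\le Rn+K_RT\,\frac{\sqrt{G_{\rm on}\Lambda/n}}{\alpha s^3}\le K_RB_T.$$

**(b)** There are $d$ equally likely prompts and $k$ lengths. Each length has three responses, with rewards $0,1,2$. Call the last one its *top* response. Each prompt has an index $j_x\in\{0,\dots,k\}$. If $j_x\ge1$, all responses of length $j_x$ receive a bonus $\iota\le1$. The uniform policy $\nu$ has $G_{\rm on}=3k$, $D_1=4/3$ and $D_2=8/9$, so $s=1/2$ is valid.

When only the first response has the bonus, let the mean label be $\alpha[f^*-\tanh(\iota/2)]$. When only the second has it, use $\alpha[f^*+\tanh(\iota/2)]$. Otherwise use $\alpha f^*$. This is lazy noise with clean share $\alpha$, and it has three properties:

- all mean labels lie in $[-3/4,3/4]$;
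- the bonus changes a mean label by at most $\alpha\iota$;
- every comparison of two top responses is a fair coin.

Draw the indices independently, with $j_x=0$ with probability $1/2$ and uniform otherwise. Fix a prompt $x$ and the other indices. Let $\mathbb P_j$ be the law of the interaction when $j_x=j$. Let $n_x$ count the rounds with prompt $x$ in which a non-top response is shown. Let $n_{x,j}$ count those among them that involve length $j$, so that $\sum_jn_{x,j}\le2n_x$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\alpha^2\iota^2\,\mathbb E_0n_{x,j}.$$

Let $p_{t,j}$ be the probability, given the past and $x_t=x$, that $a_t$ has length $j$. By the inequalities of Pinsker and Jensen,
$$\frac1k\sum_{j=1}^k\mathbb E_jp_{t,j}\le\frac1k+C\alpha\iota\sqrt{\mathbb E_0n_x/k}.\tag{16}$$

Under $\mathbb P_0$, the expected regret on prompt $x$ is at least $\mathbb E_0n_x/2$. Under $\mathbb P_j$, it is at least $\frac\iota{2d}\sum_t(1-\mathbb E_jp_{t,j})$. Either $\mathbb E_0n_x\ge ck/(\alpha\iota)^2$, or the right side of (16) is at most $3/4$. Summing over prompts, the Bayes regret is at least
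$$c\min\Big\{\frac{dk}{\alpha^2\iota^2},\ \iota T\Big\}.$$
Choosing $\iota=(dk/(\alpha^2T))^{1/3}$ proves the claim.

**(c)** Use the same construction with $\iota=1$. Only top responses are optimal for a reward in the class, so such an algorithm has $n_x=0$. The right side of (16) is then at most $1/2$, and the Bayes regret is at least $cT$. ∎
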